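# Bandit task selection reaches the hindsight bit rate of any VC class of classifiers under oblivious drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A brain-computer interface (BCI) must choose its motor tasks and learn to recognize them while the signal drifts. We ask how many bits can be sent in $N$ trials with $K$ candidate tasks and no calibration phase, compared with the best tasks and the best decoder of a given class, chosen in hindsight. Under drift, even linear classifiers cannot be learned online. We show that their bit rate can nevertheless be reached. We assume feedback, shared randomness, and a drift that is arbitrary but oblivious, meaning that it does not react to the session. On any feature space, a bandit algorithm, *Urn-classif*, combined with a random code, then loses only $O(\sqrt{KdN}\log^{3/2}(KN))$ bits against any decoder class of VC-type dimension $d$. In the worst case over classes this is optimal up to the logarithmic factor, provided that $K$ exceeds an absolute constant, $d\gtrsim\log(KN)$ and $N\ge Kd$. For binary classifiers we obtain two characterizations. The hindsight rate is attainable under oblivious drift if and only if the VC dimension is finite. It is attainable under drift that reacts to past tasks if and only if the Littlestone dimension is finite. The results are information-theoretic, and the code is not computationally efficient.

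## 1 Introduction

A BCI turns imagined movements into commands. The user performs one of several motor tasks, the EEG is reduced to a feature vector, and a classifier guesses the task. What matters in the end is the number of bits that get through, which the field reports as the information transfer rate [2]. Since the screen returns the result to the user, the system is a noisy channel with feedback [3].

Neither the good tasks nor the good classifier are known in advance. Fruitet, Carpentier, Munos and Clerc [1] proposed to find them with a bandit algorithm, *UCB-classif*. Their analysis measures the classifiers by their VC dimension. It concerns one button, a separate training phase, and a signal whose law does not change. They leave several buttons for future work. Moreover, EEG features drift [4], so the outcome of a training phase may not remain valid. This suggests a more basic question. Suppose that an oracle knows the signal laws of the whole session and picks the tasks and the classifier with the highest bit rate. How close to that oracle can one come?

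Learning theory gives a reason for pessimism. Without stationarity, online classification is governed by the Littlestone dimension [5, 6], which is infinite even for thresholds on a line. For linear classifiers, one may therefore be unable to tell whether a trial has been useful at the time when the next task must be chosen.

Information theory gives partial answers. For finite output alphabets, Lomnitz and Feder [7], following [8, 9], adapt the input distribution and reach the capacity of the time-averaged channel. Their bound on the loss is of order $N^{3/4}$ up to logarithms and depends on the alphabet sizes, although their scheme can work with less feedback than ours. Their result does not cover a class of classifiers on a continuous space, because no finite quantization of the features preserves the class. One can also decode as well as the best member of a class of metrics [10], but that theory fixes the input distribution, so no task is selected. Bandit methods have further been used to choose among several unknown channels [11, 12]. We know of no earlier result that selects the inputs under arbitrary drift while competing with a general VC class.

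**Contributions** We separate the two decisions: tasks are chosen online, and classifiers are chosen in hindsight.

- Under oblivious drift, we give a scheme that loses $\tilde O(\sqrt{SKdN})$ bits against any decoder class of dimension $d$, where the oracle may redesign the interface $S-1$ times (Theorem 1). The result covers several buttons. It needs no margin, norm or distributional assumption.
- We show that this order in $S$, $K$, $d$ and $N$ is optimal in the worst case over classes, for large $K$, $d\gtrsim\log(KN)$ and $N\ge SKd$ (Theorem 2).
- We determine exactly which classes of binary classifiers have an attainable hindsight rate: VC classes under oblivious drift, and Littlestone classes under reactive drift (Theorem 3).

Section 2 sets up the model. Section 3 presents the algorithm and its guarantee, and Section 4 the converse results. The proofs are in the appendices.

## 2 Model and protocol

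### 2.1 The session

There are $K\ge2$ tasks, one of which may be rest, and a feature space $\mathcal Y$. A *channel* $W$ assigns a law $W(\cdot|x)$ on $\mathcal Y$ to each task $x$. At trial $t\le N$ the user performs a task $X_t$, and the computer records $Y_t\sim W_t(\cdot|X_t)$. The channels $W_1,\dots,W_N$ are arbitrary and unknown, but fixed before the session. We call this *oblivious drift*.

The user holds a message, which is an infinite string of bits. The user and the computer share random variables, and $Y_t$ is fed back to the user. The task $X_t$ may depend on the message, the shared randomness and $Y_1,\dots,Y_{t-1}$. The computer is never told $X_t$. After trial $N$ it outputs a finite string. The scheme *delivers* $\ell$ nats if this string is a prefix of the message and has at least $\ell/\log2$ bits. Logarithms are natural.

### 2.2 Decoders

Let $\mathcal F$ be a class of functions $\mathcal Y\to[0,1]$ that contains the constant 1. We say that $\mathcal F$ has *dimension at most* $d\ge1$ if, for all $r$ and all pairs $(y_i,z_i)_{i\le r}$ in $\mathcal Y\times\mathbb R$, the vector $(\mathbf 1\{f(y_i)>z_i\})_{i\le r}$ takes at most $(r+1)^d$ values as $f$ ranges over $\mathcal F$. By Sauer's lemma, this holds when the subgraphs of $\mathcal F$ have VC dimension at most $d$. Suprema over $\mathcal F$ are assumed measurable, as they are for countable or semi-algebraic classes.

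A *design* $(p,q)$ consists of a distribution $p$ on the tasks and a function $q_x\in\mathcal F$ for each $x$ in the support of $p$, with $\sum_xq_x\le1$. The number $q_x(y)$ is the probability that the decoder gives to task $x$ on seeing $y$.

### 2.3 Evaluation of performances

The rate of a design is the usual variational lower bound on mutual information [13]:

$$I(p,q;W)=\sum_{x:\,p(x)>0}p(x)\int\log\frac{q_x(y)}{p(x)}\,W(dy|x)\ \le\ \log K.$$

Let $R(W)\ge0$ be its supremum over designs. For an interval of trials $J$, let $\overline W_J$ be the average of the $W_t$ over $t\in J$, and let $\overline W$ be the average over the session. Our benchmark is

$$R_S^*=\max\sum_J|J|\,R(\overline W_J),$$

where the maximum is over partitions of the session into at most $S$ intervals. In particular $R_1^*=N R(\overline W)$.

The main example is a class $\mathcal H$ of binary classifiers with VC dimension $d_0$. The class

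$$\mathcal F_{\mathcal H}=\{y\mapsto a_{h(y)}:\ h\in\mathcal H,\ a_0,a_1\in[0,1]\}$$

has dimension at most $d_0+2$. Let $C_{\mathcal H}(W)$ be the supremum over $h\in\mathcal H$ of the Shannon capacity of the channel from $X$ to $h(Y)$. This is the bit rate of the best single button. Taking for $q_x(y)$ the posterior probability of $x$ given $h(y)$ shows that $R(W)\ge C_{\mathcal H}(W)$.

## 3 A bandit algorithm for task selection in hindsight

### 3.1 Modeling the problem by a multi-armed bandit

The following example shows why the reward of a task cannot be the performance of a classifier trained on the past. Take two tasks and $\mathcal Y=[0,1]$. At each trial, cut the current interval into $n$ equal pieces and choose one at random. Task 1 outputs its left end, task 2 outputs its right end, and the piece becomes the current interval.

This drift is oblivious. A threshold in the last interval labels every trial correctly, so the hindsight rate is one bit per trial. Yet, given all earlier tasks and outputs, the two possible laws of $Y_t$ are within $1/n$ in total variation. Each trial is almost impossible to classify when it occurs, and becomes easy later. With many tasks, the algorithm has to choose among them during that delay.

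We therefore reward a task by the increase of its best fit in hindsight. Fix $\delta\in(0,1)$ and put

$$L=1+\log(KN/\delta),\qquad c=5dL.$$

Let $\Gamma=\{k/(KN):1\le k\le KN\}$. For $z\in[0,1]$, let $z^\uparrow$ be the smallest point of $\Gamma$ that is at least $z$. Define the class of *ratios*

$$\mathcal R=\{f^\uparrow/a:\ f\in\mathcal F,\ a\in\Gamma\}.$$

Ratios take values in $[1/(KN),KN]$. If $X_t$ is drawn from $p_t$, the score of the ratio $\rho$ for task $x$ is

$$u_t(x,\rho)=\mathbf 1\{X_t=x\}\log\rho(Y_t)-p_t(x)\big(\rho(Y_t)-1\big).\tag{1}$$

This is the term for task $x$ in the bound of Nguyen, Wainwright and Jordan [14]. Its advantage is that each task can be fitted separately.

The *fit* of task $x$ at time $t$ is

$$\Phi_t(x)=\max\ \sum_i\Big(\sum_{s\in J_i}u_s(x,\rho_i)-c\Big).\tag{2}$$

The maximum is over all families, possibly empty, of disjoint intervals $J_i\subset[1,t]$ labeled with ratios $\rho_i\in\mathcal R$. The penalty $c$ pays for describing an interval and the values of its ratio on the observed outputs. The reward of task $x$ and the total fit are

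$$v_t(x)=\Phi_t(x)-\Phi_{t-1}(x),\qquad\Psi_t=\sum_x\Phi_t(x).$$

### 3.2 The Urn-classif algorithm

Set

$$\Lambda=\sqrt{SKcN},\qquad\eta=\frac{S}{8\Lambda},\qquad\beta=8c\eta L.$$

Table 1 gives the selection rule. All its quantities are deterministic functions of the history of tasks and outputs.

> **The Urn-classif Algorithm**
>
> **Parameters:** $c,\eta,\beta$. Start with $p_1$ uniform and $\Phi_0=0$.
>
> **For** $t=1,\dots,N$:
> 1. Draw $X_t\sim p_t$ and observe $Y_t$.
> 2. Compute $\Phi_t(x)$ and $v_t(x)$ for every task $x$.
> 3. Set $p_{t+1}(x)$ proportional to $p_t(x)+\eta\,(v_t(x)+\beta)$.

Table 1: Pseudo-code of *Urn-classif*.

To carry a message, we run one copy of the rule for each possible content. Cut the message into words of $b=\lceil\Lambda\rceil$ bits, and let $\theta=b\log2+Kc+2L$. Suppose that word $k$ starts after trial $s$, from a history on which both sides agree.

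- Each candidate $w\in\{0,1\}^b$ extends that history with its own tasks and the actual outputs. It draws its task at trial $t$ using an independent shared uniform variable $U_{k,w,t}$.
- The user performs the tasks of the candidate equal to word $k$.
- The word ends as soon as some candidate has $\Psi_t-\Psi_s\ge\theta$. The computer appends that candidate to its output, breaking ties in a fixed order, and both sides adopt its history.

If $N<SKc$, the computer simply outputs the empty string.

**Theorem 1** *Let $\mathcal F$ have dimension at most $d$, let $S\ge1$ and $\delta\in(0,1)$. For every message and every oblivious sequence $W_1,\dots,W_N$, with probability at least $1-\delta$ the scheme delivers*

$$R_S^*-50\,\big(1+\log(KN/\delta)\big)^{3/2}\sqrt{SKdN}\quad\text{nats}.$$

The proof is in Appendix A. The idea is that on every interval, the rewards of a task fall short of the scores of any ratio by at most $c$. A bandit analysis weights trial $t$ by $1/p_t(x)$, and this multiplies the shortfall by the total upward variation of the weights. Rewards are nonnegative, so $p_t(x)$ can only fall slowly, and the bonus $\beta$ pays for that variation. The argument never requires predicting a label.

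Several ingredients are known. The update is of Prod type [15], with a bonus as in Exp3.P [16]. Charging for changes of expert goes back to [17], and weighted regret is bounded through the variation of the weights in [18]. Codewords that depend on the feedback are the code-trees used in [19], and the stopping rule is that of the rateless schemes [7, 9].

### 3.3 Discussion on special cases

**Linear classifiers:** For halfspaces in $\mathbb R^n$ we may take $d=n+3$. The scheme comes within $\tilde O(\sqrt{KnN})$ of the number of bits of the best linear button with the best tasks.

**Several buttons:** Consider classifiers with $m$ possible answers, obtained by combining $k$ members of $\mathcal H$ through a fixed rule. The functions of their answer form a class of dimension at most $kd_0+m$. The benchmark then includes the best choice of tasks and of their frequencies, for any confusion matrix.

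**Computation:** Dynamic programming computes (2) with $t$ optimizations over $\mathcal R$. The code, however, simulates $2^b$ candidates.

## 4 Results on optimality

### 4.1 The order of the loss

**Theorem 2** *There are absolute constants $K_0,C_0,c_0>0$ with the following property. Let $K\ge K_0$, $d\ge C_0\log(KN)$ and $N\ge SKd$. There is a class $\mathcal F$ of dimension at most $d$, on a finite feature space, such that for every scheme there are a message and an oblivious sequence of channels for which, with probability at least $0.9$, the scheme fails to deliver*

$$R_S^*-c_0\sqrt{SKdN}\quad\text{nats}.$$

The proof is in Appendix B. It uses many buttons, and makes the value of each task invisible until that task has been used about $d$ times.

### 4.2 Which classes can be matched

Under *reactive drift*, an adversary chooses outputs $y_{t,1},\dots,y_{t,K}$ before trial $t$, and $W_t(\cdot|x)$ is the point mass at $y_{t,x}$. It may use its own randomness and the past tasks and outputs. It does not see the shared randomness.

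We call $\mathcal H$ *attainable* under a type of drift if there are schemes that deliver $N C_{\mathcal H}(\overline W)-o(N)$ nats with probability at least $2/3$, uniformly over messages and over drifts of that type.

**Theorem 3** *Fix $K\ge2$ and a nonempty class $\mathcal H$ of binary classifiers.*

*(i) $\mathcal H$ is attainable under oblivious drift if and only if its VC dimension is finite. If it is infinite, $\mathcal H$ is not attainable even on stationary channels.*

*(ii) $\mathcal H$ is attainable under reactive drift if and only if its Littlestone dimension is finite.*

*In both cases, if the relevant dimension is $d_0<\infty$, the scheme of Section 3 with $S=1$ and $d=d_0+2$ loses at most $50L^{3/2}\sqrt{K(d_0+2)N}$ nats with probability at least $1-\delta$.*

The proof is in Appendix C. Part (ii) shows that Theorem 1 needs obliviousness, even for thresholds. The role of the Littlestone dimension there parallels its role in adversarial sampling [20].

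## 5 Conclusion

Under oblivious drift, the VC dimension decides whether an interface can match the bit rate of its best classifier. This is the parameter of the stationary analysis in [1], and it remains the right one although online classification is impossible. With feedback and shared randomness, no calibration phase is needed.

Two questions remain open. Theorem 2 is a worst-case statement with many buttons, and we do not know whether the factor $\sqrt d$ is needed for a single binary classifier. We also do not know whether an efficient code can achieve the loss of Theorem 1.

## Appendix A: Proof of Theorem 1

We prove that the loss is at most $22L\Lambda$, which is at most $50L^{3/2}\sqrt{SKdN}$. If $N<SKc$, then $22L\Lambda>N\log K\ge R_S^*$ and there is nothing to prove. Assume from now on that $N\ge SKc$. Then

$$\beta K=L\Lambda/N\le L,\qquad\eta\le\frac1{8Kc},\qquad\eta L^2\le\frac\beta{40},\qquad\Lambda\ge Kc\ge10L.\tag{3}$$

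On any $N$ outputs, $f^\uparrow$ is determined by the $KN^2$ indicators $\mathbf 1\{f(y_t)>\gamma\}$ with $\gamma\in\Gamma$. Hence $\mathcal R$ has at most $KN(KN^2+1)^d$ restrictions to these outputs. In particular, the maximum in (2) exists.

For an interval $J$, write $\Psi(J)=\sum_{t\in J}(\Psi_t-\Psi_{t-1})$.

### A.1 The rewards

**Lemma 1** *For every history and every task $x$:*

*(a) $0\le v_t(x)\le(L-1)\mathbf 1\{X_t=x\}+p_t(x)$. Hence $v_t(x)\le L$ and $0\le\Psi_t-\Psi_{t-1}\le L$.*

*(b) For every interval $J$ and every $\rho\in\mathcal R$, $\ \sum_{t\in J}\big(u_t(x,\rho)-v_t(x)\big)\le c$.*

*Proof.* A family allowed at time $t-1$ is allowed at time $t$, so $v_t(x)\ge0$. Now remove trial $t$ from an optimal family at time $t$, dropping its interval if it becomes empty. This lowers the value by at most $\max(0,\sup_\rho u_t(x,\rho))$, and (1) gives (a).

For (b), append $(J,\rho)$ to a family that is optimal just before $J$ starts. ∎

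### A.2 The selection rule

For a task $x$ and a ratio $\rho$, define

$$\xi_t=\frac{\mathbf 1\{X_t=x\}}{p_t(x)}\Big(\log\rho(Y_t)-\frac{\eta L^2}{p_t(x)}\Big).$$

In the next two lemmas we write $p_t,u_t,v_t$ for $p_t(x),u_t(x,\rho),v_t(x)$.

**Lemma 2** *For every history, $p_t\ge\beta/(2L)$. Moreover, for every interval $J$, task $x$ and ratio $\rho\in\mathcal R$,*

$$\sum_{t\in J}\Big(\xi_t+\frac\beta{4p_t}+1-\rho(Y_t)\Big)\le\Psi(J)+|J|(\beta K+\eta)+\frac L\eta.\tag{4}$$

*Proof.* The normalizing constant of the update is

$$Z_t=1+\eta(\Psi_t-\Psi_{t-1}+\beta K)\le1+2\eta L.$$

By (3), $p_1\ge\beta/(2L)$. The inequality $p_{t+1}\ge(p_t+\eta\beta)/(1+2\eta L)$ preserves this bound. It also gives

$$\frac1{p_{t+1}}-\frac1{p_t}\le\frac{2\eta L}{p_t}.$$

*Reweighting.* Let $J=[s,s']$. For $z>0$, the set $\{t\in J:1/p_t>z\}$ is a union of maximal intervals. Their number is

$$\mathbf 1\{1/p_s>z\}+\#\{t\in[s,s'-1]:1/p_t\le z<1/p_{t+1}\}.$$

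Apply Lemma 1(b) to each of them and integrate over $z$. This gives

$$\sum_{t\in J}\frac{u_t-v_t}{p_t}\le\frac c{p_s}+c\sum_{t=s}^{s'-1}\Big(\frac1{p_{t+1}}-\frac1{p_t}\Big)_+\le\frac1{4\eta}+\frac\beta4\sum_{t\in J}\frac1{p_t},\tag{5}$$

where we used $p_s\ge4c\eta$ and $2c\eta L=\beta/4$.

*The update.* We have $p_{t+1}=p_t(1+\alpha_t+\gamma_t)/Z_t$, with $\alpha_t=\eta v_t/p_t\ge0$ and $\gamma_t=\eta\beta/p_t\le2\eta L\le1/2$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$,

$$\log(1+\alpha_t+\gamma_t)\ge\alpha_t-\alpha_t^2+\gamma_t/2.$$

Also $p_{s'+1}/p_s\le2L/\beta=2\sqrt{KN/(Sc)}\le e^{L/2}$. Sum the logarithms over $J$, use $\log Z_t\le Z_t-1$, and divide by $\eta$:

$$\sum_{t\in J}\Big(\frac{v_t}{p_t}+\frac\beta{2p_t}-\eta\frac{v_t^2}{p_t^2}\Big)\le\Psi(J)+|J|\beta K+\frac L{2\eta}.\tag{6}$$

By Lemma 1(a), $v_t^2/p_t^2\le L^2\mathbf 1\{X_t=x\}/p_t^2+1$. By (1),

$$u_t/p_t=\mathbf 1\{X_t=x\}\log\rho(Y_t)/p_t+1-\rho(Y_t).$$

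Adding (5) and (6) yields (4). ∎

**Lemma 3** *Suppose that, given the past and $W_t$, the task $X_t$ is drawn from the distribution of Table 1 and $Y_t\sim W_t(\cdot|X_t)$. Fix $J$, $x$ and $\rho$, and let $g_t=\int\log\rho\,dW_t(\cdot|x)$. With probability at least $1-e^{-4dL}$,*

$$\sum_{t\in J}g_t\le\sum_{t\in J}\Big(\xi_t+\frac\beta{4p_t}\Big)+\frac L\eta.\tag{7}$$

*The same holds if $\rho$ is replaced at trial $t$ by a function with values in $[1/(KN),KN]$ that is determined before $X_t$ is drawn.*

*Proof.* Write $\mathbb E_t$ for the conditional expectation. We have $|\log\rho|\le L$ and, by (3), $\eta L^2/p_t\le L/20$. Hence

$$\mathbb E_t\xi_t\ge g_t-\frac\beta{40p_t},\qquad\mathbb E_t\xi_t^2\le\frac{2L^2}{p_t},\qquad|\xi_t|\le\frac{3L^2}\beta.$$

Let $\lambda=\beta/(10L^2)$, so that $|\lambda\xi_t|\le1$. Since $e^{-z}\le1-z+z^2$ on $[-1,1]$,

$$\mathbb E_te^{-\lambda\xi_t}\le\exp\Big(-\lambda g_t+\frac\lambda{p_t}\Big(\frac\beta{40}+\frac\beta5\Big)\Big)\le\exp\Big(-\lambda\Big(g_t-\frac\beta{4p_t}\Big)\Big).$$

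Thus $\exp\big(\lambda\sum_{t\in J}(g_t-\xi_t-\beta/(4p_t))\big)$ has expectation at most 1. Markov's inequality and $\lambda L/\eta=4dL$ finish the proof. ∎

**Lemma 4** *Under oblivious drift, the rule of Table 1 satisfies $\Psi_N\ge R_S^*-19L\Lambda$ with probability at least $1-\delta/2$.*

*Proof.* Choose a partition, and a design on each of its intervals, whose total is within 1 of $R_S^*$. This choice is not random. On an interval $J$ with design $(p^*,q)$, put $\rho_x=q_x^\uparrow/p^*(x)^\uparrow$ for $x$ in the support of $p^*$. Rounding adds at most $1/(KN)$ to each number. Therefore

$$\sum_xp^*(x)\rho_x(y)\le1+\frac1N\quad\text{for all }y,$$

and, because $p^*\log(p^{*\uparrow}/p^*)\le p^{*\uparrow}-p^*$,

$$\sum_xp^*(x)\int\log\rho_x\,dW_t(\cdot|x)\ge I(p^*,q;W_t)-\frac1N.$$

Inequality (7) holds for all of the at most $SK$ triples $(J,x,\rho_x)$, except with probability $SKe^{-4dL}\le\delta/2$. Combine it with (4), average over $x\sim p^*$, and sum over $J$. Since $I(p^*,q;W)$ is linear in $W$,

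$$\Psi_N\ge R_S^*-3-N(\beta K+\eta)-2SL/\eta.$$

Finally, $N\beta K=L\Lambda$, $\ 2SL/\eta=16L\Lambda$, and $3+N\eta\le2L\Lambda$. ∎

### A.3 Wrong candidates

The next lemma is where the classifiers are chosen in hindsight. It holds for every output sequence.

**Lemma 5** *Fix a history up to time $s$, and fix outputs $y_{s+1},\dots,y_t$. Extend the history with these outputs and with tasks drawn by the rule of Table 1. Then*

$$\mathbb E\exp(\Psi_t-\Psi_s)\le e^{Kc+1}.$$

*Proof.* Let $\Phi'(x)$ be the maximum in (2) over families contained in $(s,t]$. Cutting an interval at $s$ costs $c$, so $\Phi_t(x)\le\Phi_s(x)+\Phi'(x)+c$. It suffices to show that $\mathbb E\exp\sum_x\Phi'(x)\le e$.

Fix one labeled family for each task. Let $\rho_{r,x}$ be the value at $y_r$ of the ratio that covers trial $r$ for task $x$. Let $\rho_{r,x}=1$ if there is none, which gives a zero score. These numbers are not random. Ignoring penalties, the exponential of the total score is

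$$\prod_{r=s+1}^t\rho_{r,X_r}\,e^{1-z_r},\qquad z_r=\sum_xp_r(x)\rho_{r,x}.$$

Given the past, factor $r$ has expectation $z_re^{1-z_r}\le1$. So the product has expectation at most 1.

A family is a subset of the list of pairs made of an interval and a restriction of a ratio to the fixed outputs. This list has size $P\le N^2\cdot KN(KN^2+1)^d$, and $KP\le e^{3L+2dL}\le e^c$. Bounding the maximum by the sum over all choices of families gives

$$\mathbb E\exp\sum_x\Phi'(x)\le(1+e^{-c})^{KP}\le e.\qquad∎$$

### A.4 End of the proof

Fix the message, with words $w_1,w_2,\dots$ Define the *ideal run*, in which a word ends only when its true candidate reaches the threshold, and the true history is always adopted. This run uses a fresh uniform variable at each trial. It is therefore exactly the rule of Table 1 interacting with the channel, and Lemma 4 applies to it.

The ideal run is independent of the variables $U_{k,w,t}$ with $w\ne w_k$. Condition on it, and apply Lemma 5 and Markov's inequality to each word, each wrong candidate and each time. The probability that a wrong candidate ever reaches the threshold is at most

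$$N^2\,2^b\,e^{Kc+1-\theta}=N^2e^{1-2L}\le\delta/2.$$

Outside this event, the actual run equals the ideal run and every decoded word is correct.

Let $B=b\log2$ and $A=Kc+3L$, so that $\theta+L=B+A$. By Lemma 1(a), each word, including the unfinished one, raises $\Psi$ by less than $B+A$. Since $\Psi_N\le NL$, the number of nats delivered is at least

$$B\Big(\frac{\Psi_N}{B+A}-1\Big)\ge\Psi_N-\frac{NLA}B-B.$$

By (3), $A\le1.3Kc$ and $0.69\Lambda\le B\le\Lambda$. Also $NKc\le\Lambda^2$. The last two terms therefore cost at most $3L\Lambda$. With Lemma 4, the total loss is at most $22L\Lambda$. ∎

## Appendix B: Proof of Theorem 2

The construction runs many copies of the four-input channel of [7, Example 1]. The state of each copy is constant on blocks, as in lower bounds for delayed prediction [22], and is hidden by a random parity.

### B.1 The channels and the class

Let $m=\lfloor K/4\rfloor$. Choose an even $n\in[d/2,d-4]$ and an even $\tau\in[mn/10,mn/8]$. For large $C_0$ this is possible, and $n\ge5\log(KN)$.

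Let $k_0=\lceil N/(S\tau)\rceil$. Since $N\ge S\tau$, the session can be cut into $Sk_0$ consecutive *blocks* with lengths $\tau_j\in[\tau/2,\tau]$. Group them into $S$ *segments* of $k_0$ blocks.

The tasks are the triples $(g,s,a)\in\{1,\dots,m\}\times\{0,1\}^2$, and any leftover tasks copy one of these. We call $g$ the *group*. For each group $g$ and block $j$, draw an independent uniform key

$$\kappa_{g,j}=(s_{g,j},\sigma_{g,j})\in\{0,1\}\times\mathbb F_2^n.$$

In block $j$, task $(g,s,a)$ is *on* if $s=s_{g,j}$. Its output is

$$\big(g,\ (\kappa_{g,1},\dots,\kappa_{g,j-1}),\ z,\ \varepsilon\big),$$

where $z$ is uniform in $\mathbb F_2^n$. The bit $\varepsilon$ equals $a+\langle\sigma_{g,j},z\rangle$ modulo 2 if the task is on, and is uniform otherwise. Once the keys are fixed, this is an oblivious sequence of channels.

The class $\mathcal F$ consists of the constant 1 and one function $f_{g,\kappa,s,a}$ for each task $(g,s,a)$ and each key sequence $\kappa=(s_j,\sigma_j)_j$. This function vanishes unless the output has group $g$ and its list of keys is a prefix of $\kappa$. On such an output, with a list of length $j-1$, it equals

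$$\tfrac12\ \text{ if }s\ne s_j,\qquad\mathbf 1\{\varepsilon=a+\langle\sigma_j,z\rangle\}\ \text{ if }s=s_j.$$

Consider the restriction of $f_{g,\kappa,s,a}$ to $r$ outputs. It vanishes if none of them has group $g$ and a list that is a prefix of $\kappa$. Otherwise it is determined by such an output with the longest list, the next key of $\kappa$, and $(s,a)$. So $\mathcal F$ has at most $2^{n+3}r+2\le(r+1)^{n+4}$ restrictions, and its dimension is at most $d$.

### B.2 The benchmark

In a segment $J$, choose for each group the value $s_g^*$ that is on for longer. It is on for $|J|/2+G_{J,g}$ trials, where

$$G_{J,g}=\tfrac12\Big|\sum_{j\text{ in }J}\tau_j(-1)^{s_{g,j}}\Big|.$$

Let $p$ be uniform on the $2m$ tasks $(g,s_g^*,a)$, and let $q$ consist of the corresponding functions with the true keys. These functions sum to at most 1. A task contributes $\log(2m)$ when it is on and $\log m$ otherwise. Hence

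$$\frac{R_S^*}{\log2}\ge N\log_2m+\frac N2+\frac1m\sum_{J,g}G_{J,g}.$$

Let $\omega_J^2=\sum_{j\text{ in }J}\tau_j^2$. The variables $G_{J,g}$ are independent, with variance at most $\omega_J^2/4$. By Khintchine's inequality, their means are at least $\omega_J/(2\sqrt3)$. Chebyshev's inequality gives $\frac1m\sum G_{J,g}\ge\frac14\sum_J\omega_J$ with probability $1-O(1/m)$. Also $\sum_J\omega_J\ge S\sqrt{k_0}\,\tau/2\ge\sqrt{S\tau N}/2$. So, with probability $1-O(1/m)$,

$$\frac{R_S^*}{\log2}\ge N\log_2m+\frac N2+\frac{\sqrt{S\tau N}}8.\tag{8}$$

### B.3 What a scheme can deliver

Let the message consist of independent uniform bits. A trial is *early* if it is among the first $n/2$ trials that use its group in its block. Let $E$ be the number of early trials that are on, and let $T$ be the number of trials that are not early.

**Early trials are on about half the time.** Say that the pair $(g,j)$ *closes* after its $(n/2)$-th trial or at the end of block $j$, whichever comes first. Consider an observer who knows the message and the randomness of the scheme, and who sees the outputs as they arrive. The observer is told $s_{g,j}$ when $(g,j)$ closes, one pair at a time.

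Let $D_{g,j}$ be the sum of $(-1)^s$ over the early trials of $(g,j)$ if their vectors $z$ are linearly independent, and let $D_{g,j}=0$ otherwise. The observer knows $D_{g,j}$ just before learning $s_{g,j}$.

At that moment the likelihood of the observations is a product of factors, each involving one key. So the keys are independent under the posterior. No output has yet listed $\kappa_{g,j}$. If the vectors $z$ of $(g,j)$ are linearly independent, averaging over $\sigma_{g,j}$ makes their bits $\varepsilon$ uniform under both values of $s_{g,j}$. In that case $s_{g,j}$ is uniform under the posterior.

It follows that the variables $(-1)^{s_{g,j}}D_{g,j}$, taken in closing order, are martingale differences. Their squares sum to at most $nN/2$. Except with probability $N2^{-n/2}\le1/K$, the early vectors of every pair are linearly independent, and then

$$E\le\frac N2+\frac12\sum_{g,j}(-1)^{s_{g,j}}D_{g,j}.$$

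By Chebyshev's inequality, with $E_0=N/2+2\sqrt{nN}$,

$$\mathbb P(E>E_0)\le\frac1{32}+\frac1K.\tag{9}$$

**Other trials do not help.** Fix an integer $\ell$. Condition on the keys, the randomness of the scheme, and the message bits after the first $\ell$. Let $\nu$ be the law on output sequences under which the triples $(g,z,\varepsilon)$ are independent and uniform and the lists of keys are the true ones.

For each value of the first $\ell$ bits, the likelihood ratio of the outputs with respect to $\nu$ is at most $m^N2^{E+T}$. The count $T$ is a function of the outputs alone. Summing over the disjoint decoding regions gives

$$\mathbb P(\text{the first }\ell\text{ bits are decoded},\ E\le E_0)\le2^{-\ell}m^N2^{E_0}\,\mathbb E_\nu2^T.\tag{10}$$

Let $T_g$ count the uses of group $g$ in one block. For a set $\mathcal G$ of groups, $\mathbb E_\nu2^{\sum_{g\in\mathcal G}T_g}\le e^{|\mathcal G|\tau/m}$. Therefore

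$$\mathbb E_\nu2^{\sum_g(T_g-n/2)_+}\le\sum_{\mathcal G}\mathbb E_\nu2^{\sum_{g\in\mathcal G}(T_g-n/2)}\le\big(1+2^{-n/2}e^{n/8}\big)^m\le\exp(me^{-n/5}).$$

The blocks are independent under $\nu$, and there are at most $N$ of them. Since $n\ge5\log(KN)$, we get $\mathbb E_\nu2^T\le e$.

**Conclusion.** Take

$$\ell=\Big\lceil N\log_2m+\frac N2+\frac{\sqrt{S\tau N}}{16}\Big\rceil.$$

For large $K_0$ we have $\sqrt{S\tau N}/16\ge4\sqrt{nN}$, so the right side of (10) is at most $e\,2^{-2\sqrt{nN}}$. Together with (8) and (9), this shows that with probability at least $0.9$, the scheme does not deliver $\ell$ bits while

$$R_S^*\ge\big(\ell+\sqrt{S\tau N}/16-1\big)\log2.$$

Since $\tau$ is of order $Kd$, the gap is at least $c_0\sqrt{SKdN}$. By averaging, the same probability bound holds for some fixed keys and message. ∎

## Appendix C: Proof of Theorem 3

**Finite VC dimension, oblivious drift.** Apply Theorem 1 to $\mathcal F_{\mathcal H}$.

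**Infinite VC dimension.** Let $n=100N^2$, and index a shattered set of $2n$ points by $\{1,\dots,n\}\times\{0,1\}$. Draw $\sigma$ uniformly in $\{0,1\}^n$. At each trial an index $i$ is drawn uniformly. Task 1 outputs $(i,\sigma_i)$, and the other tasks output $(i,1-\sigma_i)$.

For each $\sigma$ this channel is stationary and $C_{\mathcal H}=\log2$. On average over $\sigma$, the outputs can be coupled with independent uniform points until an index repeats, whatever the tasks. A repeat has probability at most $1/100$. So two uniform message bits are delivered with probability at most $1/4+1/100$. The same bound holds for some fixed $\sigma$ and message.

**Finite Littlestone dimension, reactive drift.** We use the following result of [6]. If $\mathcal H$ has Littlestone dimension $d_0$, there are at most $(N+1)^{d_0}$ online predictors with this property: for every $h\in\mathcal H$ and every $y_1,\dots,y_N$, one of them outputs $h(y_t)$ from $y_1,\dots,y_t$, for all $t$.

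The VC dimension is at most $d_0$, so $\mathcal F_{\mathcal H}$ has dimension at most $d=d_0+2$. Lemmas 1, 2 and 5 hold for every history or output sequence. The ideal run is still independent of the wrong candidates' variables, so Section A.4 is unchanged. It only remains to make (7) hold simultaneously for all tasks and ratios, with $J=[1,N]$.

A ratio is described by a classifier $h$ and three points of $\Gamma$. For task $x$, inequality (7) involves it only through the values $\rho(y_{t,x})$. Run the predictors on $y_{1,x},\dots,y_{N,x}$. A predictor and three points of $\Gamma$ define values that are determined before $X_t$ is drawn, and every ratio agrees with one such choice. By Lemma 3 and a union bound, (7) holds for all of them except with probability

$$K(KN)^3(N+1)^{d_0}e^{-4dL}\le e^{-4L}\le\delta/2.$$

The proof of Lemma 4 now applies to a design chosen after the session.

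**Infinite Littlestone dimension.** By a theorem of Shelah, in the form given in [21], $\mathcal H$ contains arbitrarily long chains of thresholds. That is, for every $M$ there are points, which we name $0,\dots,M$, on which $\mathcal H$ realizes all the maps $y\mapsto\mathbf 1\{y\ge\vartheta\}$ with $1\le\vartheta\le M$.

Take $n=100N$ and $M=n^N$, and start with the interval $[0,M]$. At each trial the adversary proceeds as follows.

1. It cuts the current interval into $n$ equal pieces, with endpoints $z_0<\dots<z_n$.
2. It draws $i$ and $i'$ independently and uniformly in $\{1,\dots,n-1\}$. Task 1 outputs $z_i$, and every other task outputs $z_{i'}$.
3. If $X_t=1$, the next interval is $[z_{i'-1},z_{i'}]$. Otherwise it is $[z_i,z_{i+1}]$.

The last interval has the form $[\vartheta-1,\vartheta]$. Let $h$ be the threshold at $\vartheta$. In both cases of step 3,

$$h(y_{t,2})-h(y_{t,1})=\mathbf 1\{i<i'\}.$$

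With probability tending to 1, the average of this difference over the session is at least $0.4$. By Pinsker's inequality, the uniform distribution on tasks 1 and 2 then gives $C_{\mathcal H}(\overline W)\ge2(0.2)^2=0.08$.

On the other hand, condition on the past and on $X_t$. The output is uniform on $\{z_1,\dots,z_{n-1}\}$. The next interval is independent of it, and is uniform on either the first $n-1$ or the last $n-1$ pieces. These two laws are within $1/(n-1)$ in total variation. So, except with probability $N/(n-1)\le0.02$, the outputs can be coupled with a sequence that is independent of the message and of the shared randomness. Two uniform message bits are thus delivered with probability at most $0.27$, and $\mathcal H$ is not attainable. ∎
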